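# A Representer Theorem for Data Dependent Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what data dependent hypothesis classes of dimension independent complexity can achieve in Hilbert space. We consider arbitrary rules that select $q$ sample points and attach to them a class of VC dimension at most $D$. We prove that every such rule can be replaced by one whose classifiers see a test point only through its distances to the selected points. The replacement does not increase the worst case error over any open, isometry invariant family of finitely supported distributions, and it obeys the same shatter bound up to a factor depending on $q$. The original rule need not be invariant, continuous or regularized. We derive an exact formula for the least error attainable with $q$ points and show that Boolean combinations of spheres centered at the data attain it. For linear classification with margin greater than $\gamma$, the data dependency error can be made zero if and only if $q\ge\lceil\gamma^{-2}\rceil-1$, however large $D$ may be. Below this threshold the best advantage over guessing is of order $q\gamma^2$.

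**Keywords:** Computational Learning Theory, Data Dependent Classes, Representer Theorem, Margin, Sample Compression

## 1. Introduction

Support vector machines and the perceptron have guarantees that do not involve the dimension, and both build their classifiers from the training points. Shawe-Taylor et al. (1998) explained such guarantees through data dependent hierarchies. Cannon, Ettinger, Hush and Scovel (2002) gave a VC theory for data dependent classes and used it to design further classifiers with dimension independent bounds. In their examples a few sample points are selected, and empirical risk is minimized over a small class attached to those points. The number $q$ of selected points governs the cost of learning, since there are $n^q$ selections to examine. The price of a small $q$ is a *data dependency error*. They showed that for symmetric rules its large sample limit is a constant, and left open how to compute the constant and when it vanishes.

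All of their examples classify a point by its distances to the selected points. Their theory allows much more: a rule may read coordinates, use the selected points as a random seed, or attach to them any class of bounded VC dimension. We show that in high dimension this freedom is of no use in the worst case. This makes it possible to compute the best data dependency error over all rules.

The classical representer theorem (Kimeldorf & Wahba, 1971; Argyriou et al., 2009) obtains a solution in kernel form from assumptions on a regularizer. Warmuth et al. (2014) relate the kernel form to rotation invariance of the algorithm. Our only hypothesis is a bound on capacity.

The closest earlier result concerns $q=0$. Alon et al. (2021) asked whether a fixed class of dimension independent VC dimension can fit all data with margin $\gamma$. Blondal et al. (2025) answered the analogous question for Littlestone dimension, and Bourneuf, Kiladjian and Thomassé (2026) recently proved that no such VC class exists. So some data dependency is necessary. Their theorem does not say how much, because already for $q=1$ the union of the attached classes can have infinite VC dimension. Counting dichotomies of a set shattered with margin does not help either, since it says nothing once $D\ge\gamma^{-2}$. We find the exact amount, and it equals the mistake bound of the perceptron. Our reduction applies to every $q$, to approximate as well as exact fitting, and to problems other than linear separation.

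Bourneuf et al. first make a class homogeneous by a Ramsey argument and then turn a change of label into a shattered set. We follow that plan in outline, with a different Ramsey lemma and a different configuration.

Section 2 proves the representer theorem. Section 3 computes data dependency errors for multi-sphere and linear classifiers. Section 4 proves the Ramsey lemma, and Section 5 discusses the consequences for classifier design and the limits of the results.

## 2. Reduction of data dependent classes to spherical classes

Let $H$ be a separable real Hilbert space of infinite dimension. Let $X$ be either $H$ or its unit sphere, and let $Z=X\times\{0,1\}$. In both cases an isometry between finite subsets of $X$ extends to an isometry of $X$. Throughout, a *distribution* is a finitely supported probability measure $\mu$ on $Z$. For a classifier $f:X\to\{0,1\}$ and a class $C$ we write
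$$e_\mu(f)=\mu\{(x,y):f(x)\ne y\},\qquad e_\mu(C)=\min_{f\in C}e_\mu(f).$$

For $t\in Z^q$ let $T=(T_1,\dots,T_q)\in X^q$ denote its points. The *shape* $\sigma(t)$ consists of the labels of $t$ and the distances $\|T_l-T_{l'}\|$. The *profile* of $x$ is
$$\rho_T(x)=(\|x-T_1\|,\dots,\|x-T_q\|).$$

**Definition 1** *A data dependent class $\mathcal F$ of order $q$ assigns to each $t\in Z^q$ a nonempty class $\mathcal F_t$ of classifiers. Its hypothesis class on a sample is the union of the $\mathcal F_t$ over all $q$-tuples $t$ from the sample, repetitions allowed. Its capacity is the supremum of the VC dimensions of the $\mathcal F_t$. It is spherical if $\mathcal F_t=\{g\circ\rho_T:g\in C_{\sigma(t)}\}$ for sets of functions $C_\sigma$ that depend only on the shape.*

The single sphere, simple linear and $q$-sphere classifiers of Cannon et al. are spherical classes of finite capacity and of orders $1$, $2$ and $q$. A compression scheme (Littlestone & Warmuth, 1986) that keeps $q$ examples and a bounded amount of side information has order $q$ and finite capacity.

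Recall that the shatter coefficient $S_{n/2n}$ is the largest number of dichotomies of $2n$ points produced by the hypothesis classes of their $n$-point subsamples. For order $q$ and capacity $D$ the Sauer lemma gives
$$S_{n/2n}(\mathcal F)\le(2n)^q(2n+1)^D. \tag{1}$$
A large sample contains the support of $\mu$, so the optimal error in the hypothesis class converges with probability one to
$$e^*_\infty(\mathcal F,\mu)=\min_{t\in(\operatorname{supp}\mu)^q}e_\mu(\mathcal F_t).$$

**Definition 2** *A distribution $\mu'$ is an $\epsilon$-copy of $\mu$ if there are an isometry $U$ of $X$ and a label preserving map $\pi:\operatorname{supp}\mu'\to\operatorname{supp}\mu$ carrying $\mu'$ to $\mu$, such that $\|x'-Ux\|\le\epsilon$ whenever $\pi(x',y)=(x,y)$. A family $\mathcal P$ of distributions is stable if for every $\mu\in\mathcal P$ there is an $\epsilon>0$ such that all $\epsilon$-copies of $\mu$ belong to $\mathcal P$.*

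Thus a copy may split each point into a tight cluster. Some such allowance is needed for lower bounds, since the class of all sets with at most $|\operatorname{supp}\mu|$ points attains the Bayes error on every exact isometric image of $\mu$.

We need one combinatorial tool. The *order pattern* of a tuple in a linearly ordered set records which of $<,=,>$ holds between each two entries.

**Lemma 3** *Let $B$ be a finite linearly ordered set, let $\Gamma$ be a positive definite matrix indexed by $B$, and let $k,r\ge1$. There is a finite $W\subset H$ with the following property. For every coloring of $W^k$ with $r$ colors there is a map $\phi:B\to W$ with $\langle\phi u,\phi v\rangle=\Gamma_{uv}$, such that the color of $(\phi v_1,\dots,\phi v_k)$ depends only on the order pattern of $(v_1,\dots,v_k)$ and the matrix $(\Gamma_{v_iv_j})$. If $\Gamma$ has unit diagonal, $W$ can be taken in the unit sphere.*

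The proof is in Section 4. We use the lemma to show that, on most of a collection of approximate copies of a finite set, every classifier is a function of the profile.

To keep track of capacity we record missing dichotomies. A *table* $M$ assigns a word $M(\omega,\sigma,p_0,\dots,p_D)\in\{0,1\}^{D+1}$ to each order pattern $\omega$ of $q+1$ entries, each shape $\sigma$, and each lexicographically increasing sequence $p_0<\dots<p_D$ in $\mathbb R^q$. A binary function $g$ on a subset of $\mathbb R^q$ *avoids* $M(\omega,\sigma,\cdot)$ if
$$(g(p_0),\dots,g(p_D))\ne M(\omega,\sigma,p_0,\dots,p_D)$$
for all such sequences in its domain.

**Lemma 4** *Let $\mathcal F$ have order $q$ and capacity $D<\infty$. Let $S\subset X$ be finite and nonempty, and let $0<\epsilon<1$. There are an integer $m$, distinct points $x^a\in X$ for $x\in S$ and $1\le a\le m$, an isometry $U$ with $\|x^a-Ux\|\le\epsilon$, and a table $M$, such that the following holds.*

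*Let $t=((T_l,y_l))_{l\le q}$ with $T\in S^q$, let $t'=((T_l^{b_l},y_l))_{l\le q}$ for any $b_1,\dots,b_q$, and let $f\in\mathcal F_{t'}$. Then for all but at most $\epsilon m$ values of $a$ there are an order pattern $\omega$ and a function $g$ on $\rho_T(S)$, avoiding $M(\omega,\sigma(t),\cdot)$, with*
$$f(x^a)=g(\rho_T(x))\quad\text{for all }x\in S.$$

**Proof** We join each point to a canonical point with the same profile by a path of $L$ short steps, and take $m$ copies of the whole picture. We arrange that each step can change the value of $f$ in at most $D$ copies, which is useful once $m$ is a large multiple of $L$. The arrangement perturbs the Gram matrix only by $O(m/L^2)$, so it can be realized in $X$.

*The paths.* Fix a unit vector $\nu$ orthogonal to $S$. For $T\in S^q$ and $x\in S$, let $x_T$ be the orthogonal projection of $x$ onto the affine hull of $T$ if $X=H$, and onto the linear span of $T$ if $X$ is the sphere. The arc
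$$x_T+(\cos\alpha)(x-x_T)+(\sin\alpha)\|x-x_T\|\,\nu,\qquad0\le\alpha\le\pi/2,$$
lies in $X$ and starts at $x$, and $\rho_T$ is constant on it. The coefficients expressing $x_T$ in terms of $T$, and the number $\|x-x_T\|$, can be computed from $p=\rho_T(x)$ and the distances within $T$. Hence the end of the arc depends only on $(T,p)$. Also, the distance between the ends for $(T,p)$ and $(T,p')$ depends only on $p$, $p'$ and the distances within $T$. When $X=H$ and $q=0$ we use the segment from $x$ to $0$ instead.

Form a graph whose vertices we call *sites*. There is a base site for each $x\in S$, and a terminal site for each pair $(T,p)$ with $p\in\rho_T(S)$. For each $(T,x)$ there is a path of $L\ge2$ edges, with its own interior sites, from the base site $x$ to the terminal site $(T,\rho_T(x))$. Give each site $s$ a location $\bar s\in X$ by subdividing the arcs evenly. There is a $K$ independent of $L$ such that all degrees are at most $K$ and the locations of adjacent sites are within $K/L$. Order the sites so that terminal sites with the same $T$ come in the order of their profiles.

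*The Gram matrix.* Choose $\theta\in(0,1)$ with $\theta\|x\|+\sqrt\theta\le\epsilon$ on $S$. Put
$$m=\lceil(q+|S|LD+1)/\epsilon\rceil.$$
Let $B$ be the set of pairs $(a,s)$, with $1\le a\le m$ and $s$ a site, ordered lexicographically. We call $a$ the *round*. Set $\Delta_{uu}=0$, and for distinct $u=(a,s)$ and $v=(b,s')$ set
$$\Delta_{uv}=\begin{cases}2\theta&\text{if $s$ and $s'$ are adjacent,}\\2\theta+(1-\theta)\|\bar s-\bar s'\|^2&\text{otherwise.}\end{cases}$$
These will be the squared distances. Let $\Gamma_{uv}=\Lambda-\Delta_{uv}/2$, with $\Lambda$ chosen below.

Put $N_{uv}=\|\bar s-\bar s'\|^2$. Let $Q_{uv}$ equal $N_{uv}$ when $s,s'$ are adjacent and $0$ otherwise, and let $J$ be the all ones matrix. Then
$$\Gamma=\Big[(\Lambda-\theta)J-\tfrac{1-\theta}2N\Big]+\Big[\theta\,\mathrm{Id}+\tfrac{1-\theta}2Q\Big].$$
The row sums of $Q$ are at most $mK^3/L^2$, and $m=O(L)$. Fix $L$ so large that they are at most $\theta$. The second bracket is then positive definite.

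If $X$ is the sphere, take $\Lambda=1$. The first bracket has entries $(1-\theta)\langle\bar s,\bar s'\rangle$, so $\Gamma$ is positive definite with unit diagonal. If $X=H$, note that $-N$ is nonnegative on vectors with coordinate sum zero. So $\Gamma-\Lambda J$ is positive definite on that hyperplane, and we take $\Lambda$ large enough to make $\Gamma$ positive definite.

*The coloring.* Consider a tuple $(w_1,\dots,w_q,w'_0,\dots,w'_D)$ in $X$. For each $y\in\{0,1\}^q$ choose a *missing word*, that is, a word in $\{0,1\}^{D+1}$ that no member of $\mathcal F_{((w_l,y_l))_l}$ takes on $(w'_0,\dots,w'_D)$. One exists because the capacity is $D$. Color the tuple by this list of $2^q$ words, and let $\phi:B\to X$ be given by Lemma 3. Then $\|\phi u-\phi v\|^2=\Delta_{uv}$, and the missing words of a tuple from $B$ depend only on its order pattern and its values of $\Delta$.

Put $x^a=\phi(a,x)$. No two base sites are adjacent. So these points have the same mutual distances as the points $\sqrt{1-\theta}\,x+\sqrt\theta\,\nu_{x,a}\in X$, where the $\nu_{x,a}$ are orthonormal and orthogonal to $S$. This provides $U$.

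*Few rounds are cut.* Fix $t$, $t'$ and $f$ as in the statement. If $s$ is on the path of $(T,x)$ and $a\notin\{b_1,\dots,b_q\}$, then
$$\Delta_{(b_l,T_l),(a,s)}=2\theta+(1-\theta)\|x-T_l\|^2. \tag{2}$$
If $s$ is not adjacent to the base site $T_l$, this holds because the profile is constant on the arc. If it is adjacent, then $T_l=x$ and both sides equal $2\theta$.

Say that an edge $ss'$ of this path is *cut* in round $a$ if $f(\phi(a,s))\ne f(\phi(a,s'))$. Suppose it is cut in rounds $a_0<\dots<a_D$, none of which is among the $b_l$. Consider the $2^{D+1}$ tuples
$$\big((b_1,T_1),\dots,(b_q,T_q),(a_0,s_0),\dots,(a_D,s_D)\big),\qquad s_i\in\{s,s'\}.$$
They have the same order pattern. They also have the same values of $\Delta$, by (2) and because $\Delta=2\theta$ between any two of the last $D+1$ entries. So they have the same missing word for the labels $y$. But by choosing the $s_i$ we can make $f$ take any word on the images of the last $D+1$ entries, which is a contradiction.

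Call a round *good* if it is not among the $b_l$ and no edge of any path $(T,x)$, $x\in S$, is cut in it. We have shown that at most $q+|S|LD\le\epsilon m$ rounds are not good.

*The table.* In a good round $a$ put $g(p)=f(\phi(a,(T,p)))$. Following the paths gives $f(x^a)=g(\rho_T(x))$.

Let $\omega$ be the order pattern of $((b_1,T_1),\dots,(b_q,T_q),(a,s))$, which does not depend on $s$. For $p_0<\dots<p_D$ in $\rho_T(S)$ consider
$$\big((b_1,T_1),\dots,(b_q,T_q),(a,(T,p_0)),\dots,(a,(T,p_D))\big).$$
Its order pattern is determined by $\omega$. Its values of $\Delta$ are determined by $\omega$, $\sigma(t)$ and the $p_i$. Here we use (2), the remark on the ends of the arcs, and the fact that no two terminal sites are adjacent. Therefore its missing word for the labels $y$ is a function of $(\omega,\sigma(t),p_0,\dots,p_D)$ alone. Let $M$ be this function, extended arbitrarily to arguments that do not occur. Since $f\in\mathcal F_{t'}$, the function $g$ avoids $M(\omega,\sigma(t),\cdot)$. ■

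The main theorem follows by passing to a limit of the tables.

**Theorem 5** *Let $\mathcal F$ have order $q$ and capacity $D<\infty$. There is a spherical class $\mathcal G$ of order $q$, in which each $\mathcal G_t$ is a union of at most $(q+1)^{q+1}$ classes of VC dimension at most $D$, with the following property. For every distribution $\mu$ and every $\epsilon>0$ there is an $\epsilon$-copy $\mu'$ of $\mu$ such that*
$$e_\mu(\mathcal G_{\pi(t')})\le e_{\mu'}(\mathcal F_{t'})+\epsilon\qquad\text{for all }t'\in(\operatorname{supp}\mu')^q. \tag{3}$$
*Consequently, for every stable family $\mathcal P$,*
$$\sup_{\mu\in\mathcal P}e^*_\infty(\mathcal G,\mu)\le\sup_{\mu\in\mathcal P}e^*_\infty(\mathcal F,\mu).$$

**Proof** Apply Lemma 4 to every pair $i=(S,\eta)$ with $S\subset X$ finite and nonempty and $0<\eta<1$, obtaining tables $M_i$. Fix an ultrafilter on these pairs that contains each set $\{(S,\eta):S\supseteq S_0,\ \eta\le\eta_0\}$. Below, "almost all" and limits refer to this ultrafilter. A quantity with finitely many possible values equals its limit for almost all $i$.

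Let $M$ be the pointwise limit of the $M_i$, and define
$$\mathcal G_t=\bigcup_\omega\big\{g\circ\rho_T:\ g:\rho_T(X)\to\{0,1\}\text{ avoids }M(\omega,\sigma(t),\cdot)\big\}.$$
The set $\rho_T(X)$ depends only on $\sigma(t)$, so $\mathcal G$ is spherical. There are at most $(q+1)^{q+1}$ patterns $\omega$. For a fixed $\omega$ no $D+1$ points are shattered, since either two of them share a profile or a word is missing.

Fix $\mu$. For almost all $i=(S,\eta)$ the set $S$ contains the points of its support. For these $i$ let $\mu_i$ give mass $\mu(x,y)/m$ to each $(x^a,y)$. This is an $\eta$-copy of $\mu$, with $\pi(x^a,y)=(x,y)$.

Fix $t\in(\operatorname{supp}\mu)^q$. Let $\beta_i(t)$ be the minimum of $e_{\mu_i}(\mathcal F_{t'})$ over $t'$ with $\pi(t')=t$, and let $f$ attain it. Then $\beta_i(t)$ is the average over $a$ of $\mu\{(x,y):f(x^a)\ne y\}$. Lemma 4 excludes at most a fraction $\eta$ of the rounds, so in some remaining round this error is at most $\beta_i(t)+\eta$. Thus there are $\omega_i$ and a function $g_i$ on $\rho_T(S)$, avoiding $M_i(\omega_i,\sigma(t),\cdot)$, with
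$$e_\mu(g_i\circ\rho_T)\le\beta_i(t)+\eta.$$

Each $p\in\rho_T(X)$ is in the domain of almost all $g_i$. Let $\omega$ and $g$ be the limits of $\omega_i$ and $g_i$. Each instance of the avoidance condition involves finitely many quantities with finitely many values, so $g$ avoids $M(\omega,\sigma(t),\cdot)$. Hence $g\circ\rho_T\in\mathcal G_t$. In particular every $\mathcal G_t$ is nonempty.

For almost all $i$ the functions $g$ and $g_i$ agree on the finitely many profiles of the support of $\mu$, and then $e_\mu(\mathcal G_t)\le\beta_i(t)+\eta$. There are finitely many $t$, so a single $i$ with $\eta\le\epsilon$ serves for all of them. This proves (3). If $\mu\in\mathcal P$ and $\epsilon$ is small then $\mu'\in\mathcal P$, which gives the last assertion. ■

The class $\mathcal G$ satisfies (1) up to the factor $(q+1)^{q+1}$.

Inequality (3) does not require $q$ to be small. Suppose a class in the general sense of Cannon et al. has $S_{n/2n}<2^n$. Then none of its hypothesis classes on $n$-samples shatters $n$ points, so (3) applies to it with $q=n$ and $t'$ the whole sample.

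## 3. Data dependency error for classification

Theorem 5 turns a question about all data dependency rules into a question about distances in a finite set. In Theorems 7 and 8 below the unrestricted class contains a perfect classifier, so $e^*_\infty$ is exactly the limiting data dependency error.

### 3.1 Multi-sphere classifiers

Define
$$b_q(\mu)=\min_{t\in(\operatorname{supp}\mu)^q}\ \sum_p\ \min_{y\in\{0,1\}}\mu\big(\rho_T^{-1}(p)\times\{y\}\big).$$
This is the Bayes error of predicting the label from the distances to the best $q$ support points. Define the *robust error* of $\mathcal F$ at $\mu$ by
$$\bar e(\mathcal F,\mu)=\lim_{\epsilon\to0}\ \sup\{e^*_\infty(\mathcal F,\mu'):\mu'\text{ is an $\epsilon$-copy of }\mu\}.$$

**Theorem 6** *For every distribution $\mu$, the minimum of $\bar e(\mathcal F,\mu)$ over all classes of order $q$ and finite capacity equals $b_q(\mu)$. It is attained by the Boolean combinations of balls centered at the $q$ selected points, with radii from a finite set depending on $\mu$.*

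**Proof** Theorem 5 gives $b_q(\mu)\le e^*_\infty(\mathcal G,\mu)\le\bar e(\mathcal F,\mu)$.

For the converse, list the distinct distances between support points of $\mu$, including $0$, and choose one radius strictly between each two consecutive ones. The resulting Boolean combinations form classes of bounded size, so the capacity is finite. Let $t$ attain $b_q(\mu)$, let $\mu'$ be an $\epsilon$-copy, and choose $t'$ with $\pi(t')=t$. Distances in the copy are within $2\epsilon$ of the original ones. For small $\epsilon$, therefore, the balls around the points of $t'$ that contain a support point of $\mu'$ determine the profile of its image under $\pi$. Some Boolean combination then has error $b_q(\mu)$. ■

As an example we determine when one data point can stand in for the unknown center of a sphere. Let $X=H$ and $\kappa\ge1$. Let $\mathcal Q_\kappa$ be the stable family of distributions for which, for some center and some $r>0$, the points labeled $1$ are at distance less than $r$ from the center and the points labeled $0$ are at distance more than $\kappa r$.

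**Theorem 7** *If $\kappa\ge3$, the single sphere class, with the empty set adjoined, has $e^*_\infty=0$ on $\mathcal Q_\kappa$. If $\kappa<3$, every class of order one and finite capacity has worst case error at least $1/8$ on $\mathcal Q_\kappa$.*

**Proof** If $\kappa\ge3$, the ball of radius $2r$ around any point labeled $1$ is correct. If there is no such point, the empty set is correct.

For $\kappa<3$ take unit vectors with $\langle u_1,u_2\rangle=7/9$, so that $\|3u_1-3u_2\|=2$. Let $\mu\in\mathcal Q_\kappa$ be uniform on the points $\pm u_i$, labeled $1$, and $\pm3u_i$, labeled $0$. Each of these eight points is at distance exactly $2$ from a point of each label. Hence $b_1(\mu)\ge1/8$, and Theorem 6 applies. ■

The ratio $3$ also appears as a threshold for learnability in general metric spaces (Ashlagi et al., 2026).

### 3.2 Linear classifiers with margin

Let $X$ be the unit sphere and $0<\gamma<1$. Write $z=(2y-1)x$. Let $\mathcal P_\gamma$ be the stable family of distributions for which some unit vector $w$ has $\langle w,z\rangle>\gamma$ on the support. Put
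$$E_q(\gamma)=\inf_{\mathcal F}\ \sup_{\mu\in\mathcal P_\gamma}e^*_\infty(\mathcal F,\mu),$$
where $\mathcal F$ ranges over all classes of order $q$ and finite capacity.

**Theorem 8** *Let $q^*=\lceil\gamma^{-2}\rceil-1$. If $q\ge q^*$ then $E_q(\gamma)=0$, and the infimum is attained. If $q<q^*$ then*
$$\frac12-q\gamma^2\ \le\ \frac12\Big(1-\frac q{q^*}\Big)\ \le\ E_q(\gamma)\ \le\ \frac12-\frac{q\gamma^2}{32}.$$
*Moreover $E_1(\gamma)\le(1-\gamma^2)/2$.*

**Proof** *The case $q\ge q^*$.* We use the argument of Novikoff (1962). Start from $v=0$ and add a support vector $z$ whenever $\langle v,z\rangle\le0$. After $j\ge1$ additions, $j\gamma<\langle w,v\rangle\le\|v\|\le\sqrt j$, so $j\le q^*$. It therefore suffices to let $\mathcal F_t$ consist of the halfspaces whose normals are the partial sums of the vectors $(2y_l-1)T_l$.

*The lower bound.* Take orthonormal $u_1,\dots,u_{q^*}$, and let $\mu$ be uniform on the examples $(u_i,1)$ and $(-u_i,0)$. Its margin is $1/\sqrt{q^*}>\gamma$. Any $t$ misses at least $q^*-q$ of the axes, and on each of these $u_i$ and $-u_i$ have the same profile. So $b_q(\mu)\ge(q^*-q)/(2q^*)$, and Theorem 6 applies. The first inequality holds because $2q^*\ge q^*+1\ge\gamma^{-2}$.

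*The upper bound.* Let $\mathcal F_t$ consist of the indicators of $\langle v,x\rangle>b$, with $v$ in the span of $T$ and $b\in\mathbb R$. The capacity is at most $q+1$. For $q=0$ the constants give error at most $1/2$.

If $b$ is uniform on $[-\tau,\tau]$, the probability of misclassifying a given example is at most $\frac12(1-\min\{\langle v,z\rangle/\tau,1\})$. So some threshold has error at most $(1-a)/2$ provided that, for some $\tau>0$,
$$\mathbb E\min\{\langle v,z\rangle,\tau\}\ge a\tau. \tag{4}$$
Since $\|\mathbb Ez\|^2>\gamma^2$, some $z'$ in the support has $\mathbb E\langle z',z\rangle\ge\gamma^2$. This gives (4) with $v=z'$, $\tau=1$ and $a=\gamma^2$. It proves the bound on $E_1$ and covers $1\le q\le3$.

For $4\le q<q^*$ put $j=\lfloor q/4\rfloor$ and $a=j\gamma^2/(2+j\gamma^2)$. Since $j\ge q/7$ and $j\gamma^2\le1/4$, we have $a\ge q\gamma^2/16$. Call $\psi$ a *weight* if it is a function of $z$ with values in $[0,1]$ and $\mathbb E\psi=1-a$. The vectors $\mathbb E[\psi z]/(1-a)$ form a reduced convex hull (Bennett & Bredensteiner, 2000). Let $c$ be its point of least norm, given by a weight $\psi^*$. Then $\|c\|>\gamma$. Let $\mathcal D$ be the set of differences $z'-z$ of vectors in the support with $\psi^*(z')<1$ and $\psi^*(z)>0$. Minimality gives $\langle d,c\rangle\ge0$ for all $d\in\mathcal D$.

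We construct $v=jc+\xi$ in two stages, starting from $\xi=0$.

First, repeat the following step $j$ times. Choose a convex combination $\bar z$ of two vectors in the support with
$$\langle\bar z-c,c\rangle\ge0,\qquad\langle\bar z-c,\xi\rangle=0,$$
and add $\bar z-c$ to $\xi$. Such a $\bar z$ exists. Indeed, these two functionals map the convex hull of the support onto a polygon containing the origin, and the last point of the polygon on the nonnegative first axis lies on a segment between two vertices. Since $\|\bar z-c\|^2\le\|\bar z\|^2\le1$, this stage ends with $\|\xi\|^2\le j$.

Second, as long as some $d\in\mathcal D$ has $\langle\xi,d\rangle<-2$, add $d/2$ to $\xi$. Each addition lowers $\|\xi\|^2$ by more than $1$, so there are at most $j$ of them.

Neither stage decreases $\langle\xi,c\rangle$. So $v$ lies in the span of at most $4j\le q$ support points, and
$$\langle v,c\rangle>j\gamma^2,\qquad\langle v,d\rangle\ge-2\quad(d\in\mathcal D).$$
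For any weight $\psi$, the vector $\mathbb E[(\psi-\psi^*)z]$ is a nonnegative combination of members of $\mathcal D$ with total coefficient $\mathbb E(\psi-\psi^*)_+\le a$. Hence
$$\mathbb E[\psi\langle v,z\rangle]>(1-a)j\gamma^2-2a=0.$$
Choose $\tau$ and a weight $\psi$ that equals $1$ where $\langle v,z\rangle<\tau$ and $0$ where $\langle v,z\rangle>\tau$. The last display forces $\tau>0$, and
$$\mathbb E\min\{\langle v,z\rangle,\tau\}=\mathbb E[\psi\langle v,z\rangle]+a\tau\ge a\tau.$$
This is (4). ■

The two bounds on $E_1$ meet as $\gamma^{-2}$ decreases to an integer. In that limit, thresholding the inner product with one data point is optimal among all classes of order one and finite capacity.

## 4. Homogeneous copies of finite configurations

It remains to prove Lemma 3. For $k=1$ it is a form of the theorem of Frankl and Rödl (1990) on simplices. A statement of this kind for general $k$ was proposed by Kechris et al. (2005) and Nguyen Van Thé (2010); see Hubička and Konečný (2025, Question 8.4). We need it only as a tool, and we include a proof because we have no published one to cite.

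The method is the partite construction of Nešetřil and Rödl (1989), combined with reverse hypercontractivity. The latter was applied to configurations in dense sets of points by Guruswami and Li (2025). We use it in the following form (Borell, 1982; see also Mossel et al., 2006). If $g,g'$ are standard Gaussian vectors in $\mathbb R^d$ whose coordinate pairs are independent with correlation $\varrho\in(-1,1)$, then for all Borel sets $C,C'$,
$$P(g\in C,\ g'\in C')\ge\big(P(g\in C)P(g'\in C')\big)^{1/(1-|\varrho|)}. \tag{5}$$

For a positive definite matrix $\Sigma$ indexed by a finite set $V$, let $P_\Sigma$ be the law of vectors $(\xi_v)_{v\in V}$ in $\mathbb R^d$ whose $d$ coordinates are independent centered Gaussian families with covariance $\Sigma/d$.

**Lemma 9** *Let $\Sigma,\Sigma'$ be positive definite matrices that agree on the diagonal and on the edges of a graph on $V$. There is a constant $C$, independent of $d$, such that $P_{\Sigma'}(\mathcal E)\ge P_\Sigma(\mathcal E)^C$ whenever $\mathcal E$ is a finite intersection of Borel events each involving only the vectors of one clique.*

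**Proof** The segment from $\Sigma$ to $\Sigma'$ is a compact subset of the open cone of positive definite matrices. So the two can be joined by a finite chain of positive definite matrices in which each step changes the entry of a single nonadjacent pair $u,v$. It suffices to treat one step.

Condition on all vectors other than $\xi_u,\xi_v$. Their law is the same under the two matrices, and so are the separate conditional laws of $\xi_u$ and of $\xi_v$. No clique contains both $u$ and $v$, so the section of $\mathcal E$ is a product set. Let its factors have conditional probabilities $\alpha$ and $\beta$. Under $\Sigma$ the conditional probability of $\mathcal E$ is at most $\sqrt{\alpha\beta}$. Under $\Sigma'$ it is at least $(\alpha\beta)^{1/(1-|\varrho|)}$ by (5), where the conditional correlation $\varrho\in(-1,1)$ depends only on $\Sigma'$. Jensen's inequality gives the claim with $C=2/(1-|\varrho|)$. ■

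Let $R$ be a symmetric matrix, not necessarily definite, indexed by a finite ordered set $N$. We use the following terms.

- An *$R$-system* is a finite linearly independent set $V\subset H$ with a map $p:V\to N$ such that $\|v\|^2=R_{p(v)p(v)}$.
- A pair $u,v$ is *tight* if $p(u)\ne p(v)$ and $\langle u,v\rangle=R_{p(u)p(v)}$.
- For $I\subseteq N$, an *$I$-transversal* is a subset of $V$ that $p$ maps bijectively onto $I$ and whose pairs are all tight.
- A *morphism* is a map between systems that preserves $p$ and sends tight pairs to tight pairs.

**Lemma 10** *For every $R$-system $V$, nonempty $I\subseteq N$ and $r\ge1$ there is an $R$-system $V'$ with the following property. For every $r$-coloring of the $I$-transversals of $V'$, some morphism $V\to V'$ sends all $I$-transversals of $V$ to transversals of one color.*

**Proof** We may assume that $V$ has an $I$-transversal, so that the restriction $A$ of $R$ to $I$ is positive definite. Let $V_I=p^{-1}(I)$, with Gram matrix $\Sigma$, and let $A^*=\max_iA_{ii}$. Distances between matrices are measured entrywise.

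Choose $\delta>0$ so that every symmetric matrix within $\delta$ of the Gram matrix of $V$ is positive definite. Choose $\theta\in(0,1)$ and then $\tau>0$ so that $2\theta A^*+2\tau\le\delta$, and so that $A-A'$ is positive definite for every symmetric $A'$ within $\tau$ of $(1-\theta)A$. Below $d$ is large, and the constants $c,C_1,C_2,C_3>0$ depend neither on $d$ nor on the coloring.

*A system over $I$.* For $\xi\in\mathbb R^d$ let $\bar\xi$ be obtained by rounding each coordinate down to a multiple of $1/d$, so that $\|\bar\xi-\xi\|\le d^{-1/2}$. By Bernstein's inequality, under $P_{(1-\theta)\Sigma}$ the Gram matrix of the $\bar\xi_v$ is within $\tau$ of $(1-\theta)\Sigma$ except with probability $e^{-cd}$. The same holds with $A$ in place of $\Sigma$. The rounded inner products are multiples of $d^{-2}$. Hence under $P_{(1-\theta)A}$ the Gram matrix of $(\bar\xi_i)_{i\in I}$ takes some particular value $A'$, within $\tau$ of $(1-\theta)A$, with probability at least $d^{-C_1}$.

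Write $A-A'=(\langle b_i,b_j\rangle)+\beta\,\mathrm{Id}$ with $\beta>0$. For $i\in I$ and $w\in(d^{-1}\mathbb Z)^d$ with $\|w\|^2=A'_{ii}$, put
$$[i,w]=w\oplus b_i\oplus\sqrt\beta\,\nu_{i,w},\qquad p([i,w])=i,$$
where the $\nu_{i,w}$ are orthonormal. These vectors form an $R$-system $Y$. For $i\ne j$ the pair $[i,w],[j,w']$ is tight exactly when $\langle w,w'\rangle=A'_{ij}$.

Call a morphism $V_I\to Y$ *close* if it changes no inner product by more than $\delta$. We claim that for every $r$-coloring of the $I$-transversals of $Y$, some close morphism sends all $I$-transversals of $V_I$ to one color.

*Proof of the claim.* Choose a color such that the set $\mathcal A$ of tuples $(\xi_i)_{i\in I}$, for which the $[i,\bar\xi_i]$ form a transversal of that color, has $P_{(1-\theta)A}(\mathcal A)\ge d^{-C_1}/r$. Let $\mathcal E$ be the event that

1. $\langle\bar\xi_u,\bar\xi_v\rangle=A'_{p(u)p(v)}$ whenever $u=v$ or the pair $u,v\in V_I$ is tight, and
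2. the vectors indexed by each $I$-transversal of $V_I$ form a tuple in $\mathcal A$.

We first bound the probability of $\mathcal E$ under a simpler law. Take $\lambda>0$ below the least eigenvalue of $A$. Let $\Sigma^0$ be the covariance matrix of the variables $\zeta_{p(v)}+\sqrt\lambda\,g_v$, $v\in V_I$, where $\zeta$ is Gaussian with covariance $A-\lambda\,\mathrm{Id}$ and the $g_v$ are independent standard Gaussians. It is positive definite and agrees with $\Sigma$ on the diagonal and on tight pairs.

Under $P_{(1-\theta)\Sigma^0}$, conditionally on the $\zeta$ components, the $\xi_v$ are independent, and they are identically distributed within each part $p^{-1}(i)$. Apply Jensen's inequality once for each part and once for $\zeta$. This shows that, with probability at least
$$P_{(1-\theta)A}(\mathcal A)^{\prod_{i\in I}|p^{-1}(i)|}\ge d^{-C_2},$$
every choice of one vector from each part lies in $\mathcal A$. That event implies $\mathcal E$.

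Lemma 9, applied to the graph of tight pairs, now gives $P_{(1-\theta)\Sigma}(\mathcal E)\ge d^{-C_3}$. Fix $d$ so large that this exceeds $e^{-cd}$. Then some outcome in $\mathcal E$ has its rounded Gram matrix within $\tau$ of $(1-\theta)\Sigma$. For this outcome $v\mapsto[p(v),\bar\xi_v]$ is a morphism sending all transversals to the chosen color. The last two components of $[i,w]$ contribute at most $\max_i(A-A')_{ii}\le\theta A^*+\tau$ in absolute value to any inner product. So inner products change by at most $2\theta A^*+2\tau\le\delta$. This proves the claim.

*Amalgamation.* For each of the finitely many close morphisms $\phi$, take the Gram matrix of $V$ and replace its $V_I$ block by $(\langle\phi u,\phi v\rangle)$. The result is positive definite, so $\phi$ extends to a map on $V$ with this Gram matrix. Place the components of the new points orthogonal to $\phi(V_I)$ in a fresh subspace, orthogonal to $Y$ and to the subspaces used for the other morphisms. Give each new point the part of its preimage. The union $V'$ of $Y$ and all the new points is linearly independent, and each extension is a morphism $V\to V'$. The claim now gives the lemma. ■

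**Proof of Lemma 3** Let $r'$ be the total number of functions $\{1,\dots,j\}^k\to\{1,\dots,r\}$ with $1\le j\le k$. We use the Ramsey theorem for finite ordered relational structures (Nešetřil & Rödl, 1977; Abramson & Harrington, 1978) in the following form.

There are a finite ordered set $N$ and a symmetric matrix $R$ indexed by $N$ with this property. For every $r'$-coloring $\chi$ of the nonempty subsets of $N$ of size at most $k$, there is an increasing $\iota:B\to N$ with $R_{\iota u,\iota v}=\Gamma_{uv}$ for which $\chi(\iota J)$ depends only on the ordered submatrix $\Gamma_J$. (Use one relation for each value in $\Gamma$, apply the theorem once for each submatrix, and fill in arbitrarily any entry of $R$ that the resulting structure does not uniquely prescribe.)

Let $V_0$ be a union of mutually orthogonal sets $B_\iota$ with Gram matrix $\Gamma$, one for each increasing $\iota$ with $R_{\iota u,\iota v}=\Gamma_{uv}$, and let $p=\iota$ on $B_\iota$. List the nonempty subsets of $N$ of size at most $k$ as $I_1,\dots,I_h$. Obtain $V_j$ from $V_{j-1}$ by Lemma 10, with $I_j$ and $r'$. Put $W=V_h$.

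Suppose $W^k$ is colored. List the elements of each transversal in increasing order of $p$, and color the transversal by the function recording the colors of all $k$-tuples of its elements. Apply the conclusion of Lemma 10 for $j=h,\dots,1$, pulling the coloring back at each step. The composite morphism $V_0\to W$ sends all $I_j$-transversals of $V_0$ to a single color $\chi(I_j)$, for every $j$.

Choose $\iota$ for this $\chi$, and let $\phi$ be the restriction of the morphism to $B_\iota$. All pairs in $B_\iota$ are tight, so $\phi$ has Gram matrix $\Gamma$. For a tuple from $B$ with underlying set $J$, the color of its image is determined by $\chi(\iota J)$ and its order pattern. This is the required property. If $\Gamma$ has unit diagonal, points of $W$ off the unit sphere are never used and may be discarded. ■

## 5. Trade-offs in classifier design

A data dependent class has two resources, its order and its capacity. They enter the shatter bound (1) in almost the same way, but they cannot be exchanged. By Theorem 6, increasing the capacity lowers the robust error to $b_q(\mu)$ and no further. Any improvement beyond that requires more data points. For linear classification each point buys an advantage of order $\gamma^2$, and no rule of finite capacity reaches zero error with fewer points than the perceptron. In particular, a compression scheme for $\mathcal P_\gamma$ with any bounded amount of side information must sometimes keep $\lceil\gamma^{-2}\rceil-1$ examples.

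The lower bounds also hold in $\mathbb R^d$, or on its unit sphere, once $d$ is large. The set $W$ used in Lemma 4 is finite and depends only on $q$, $D$, $S$ and $\epsilon$, so it can be placed in $\mathbb R^d$ whenever $d\ge|W|$. Every class of order $q$ and capacity $D$ on that space then has $e^*_\infty\ge b_q(\mu)-\epsilon$ on some $\epsilon$-copy of $\mu$.

The results have three limitations. The dimension supplied by the Ramsey argument is enormous, and we do not know where the phenomenon begins. We treat only finitely supported distributions. This suffices for worst case lower bounds, but the class $\mathcal G$ of Theorem 5 comes from a compactness argument and we do not claim that it is measurable, although the classes in Section 3 are explicit. Finally, the class is fixed before the distribution is chosen. A learner with private randomness, such as a random projection, is not covered.

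## References

F.G. Abramson and L.A. Harrington. Models without indiscernibles. *Journal of Symbolic Logic*, 43:572–600, 1978.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proceedings of FOCS*, 2021.

A. Argyriou, C.A. Micchelli, and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *Journal of Machine Learning Research*, 10:2507–2529, 2009.

Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. Preprint, 2026.

K.P. Bennett and E.J. Bredensteiner. Duality and geometry in SVM classifiers. In *Proceedings of ICML*, 2000.

A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak. Borsuk-Ulam and replicable learning of large-margin halfspaces. arXiv:2503.15294, 2025.

C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234, 1982.

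R. Bourneuf, A. Kiladjian, and S. Thomassé. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.

A. Cannon, J.M. Ettinger, D. Hush, and C. Scovel. Machine learning with data dependent hypothesis classes. *Journal of Machine Learning Research*, 2:335–358, 2002.

P. Frankl and V. Rödl. A partition property of simplices in Euclidean space. *Journal of the American Mathematical Society*, 3:1–7, 1990.

V. Guruswami and S. Li. Density Frankl–Rödl on the sphere. Preprint, 2025.

J. Hubička and M. Konečný. Twenty years of Nešetřil's classification programme of Ramsey classes. arXiv:2501.17293, 2025.

A.S. Kechris, V.G. Pestov, and S. Todorcevic. Fraïssé limits, Ramsey theory, and topological dynamics of automorphism groups. *Geometric and Functional Analysis*, 15:106–189, 2005.

G. Kimeldorf and G. Wahba. Some results on Tchebycheffian spline functions. *Journal of Mathematical Analysis and Applications*, 33:82–95, 1971.

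N. Littlestone and M.K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

E. Mossel, R. O'Donnell, O. Regev, J.E. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami-Beckner inequality. *Israel Journal of Mathematics*, 154:299–336, 2006.

J. Nešetřil and V. Rödl. Partitions of finite relational and set systems. *Journal of Combinatorial Theory, Series A*, 22:289–312, 1977.

J. Nešetřil and V. Rödl. The partite construction and Ramsey set systems. *Discrete Mathematics*, 75:327–334, 1989.

L. Nguyen Van Thé. Structural Ramsey theory of metric spaces and topological dynamics of isometry groups. *Memoirs of the American Mathematical Society*, 206, 2010.

A.B.J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

J. Shawe-Taylor, P.L. Bartlett, R.C. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 44(5):1926–1940, 1998.

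M.K. Warmuth, W. Kotłowski, and S. Zhou. Kernelization of matrix updates, when and how? *Theoretical Computer Science*, 558:159–178, 2014.
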